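\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Path}{P^p_{0,n\text{-path}}(D)}
\newcommand{\So}{S^{\circ}}
\newcommand{\To}{T^{\circ}}

\title{Cut facets of the $(s,t)$-$p$-path polytope without lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $(s,t)$-$p$-path polytope is spanned by the simple directed
$(s,t)$-paths with exactly $p$ arcs. Stephan determined which min-cut,
one-sided min-cut, and generalized max-cut inequalities define facets of
it. We give an elementary, self-contained proof of this classification.
First, we draw two equations from the exchange of two nodes. Next, we use
them to settle the trivial and the min-cut inequalities. Finally, we
rewrite all four families of generalized max-cut inequalities as one
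parity constraint and treat them together. No lifting theorem, dimension
formula, or computer calculation is needed.
\end{abstract}

\section{Introduction}

Let $D=(V,A)$ be the digraph on $V=\{0,\dots,n\}$ whose arcs are the pairs
$(i,j)\neq(0,n)$ with $i\neq j$, $i\neq n$, and $j\neq 0$. Throughout,
$4\le p\le n-1$, and a \emph{path} is a simple directed $(0,n)$-path with
exactly $p$ arcs, written as a tuple of nodes. We study the convex hull
$\Path$ of the incidence vectors of all paths.

Balas and Oosten \cite{BO} investigated the polytope of all directed
cycles, and Hartmann and \"Ozl\"uk \cite{HO} that of the cycles of length
$p$. Stephan \cite{St} carried inequalities of \cite{HO} over to $\Path$
and decided exactly when they define facets. This classification,
Theorems 3.1--3.8 of \cite{St}, is the main result of that paper and the
subject of this one. Its hardest part concerns the generalized max-cut
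inequalities. Kaibel and Stephan \cite{KS} later admitted several path
lengths at once. They take the classification as an input, and we know of
no independent proof of it. The further results of \cite{St}, such as those
on jump inequalities, cardinality-path inequalities, and related
polytopes, are not treated here.

The proof in \cite{St} rests on structure lemmas from \cite{HO}, on the
equations of the asymmetric traveling salesman polytope, and on a
description of bases by unbalanced 1-trees. Small instances are checked by
a convex hull code. Two lifting theorems, for whose proofs the reader is
referred to \cite{HO}, then clone nodes and add the set $R$ of a
generalized max-cut inequality.

We use none of these tools. The main observation is that a generalized
max-cut inequality can be written as $x(B)\ge1$, once a skipped node of $R$
is recorded by a loop. A tight path then contains exactly one element of
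$B$. Hence only the coefficients outside $B$ have to be determined, and
they are found by replacing one node of a path or by moving nodes of $R$
along it. The other classes follow from a short symmetry lemma that applies
to the smallest instances as well. We also correct one boundary case of the
classification, see Theorem \ref{onesided}.

Several ingredients are known. The indirect method for facet proofs is
standard \cite{NW}, and replacing a node of a tight path by an unused one
is a basic step in \cite{HO,St}. The loops come from \cite{BO}. Our
identity (\ref{count}) is the rounding argument of \cite{St} with the slack
terms retained. For $R=\emptyset$ and $0,n$ on different sides,
$x(B)\ge1$ is the odd path exclusion constraint of
\cite[Theorem 3.8]{KS}. Interchangeable nodes underlie the lifting
procedure of Balas and Fischetti \cite{BF}, and passing to invariant
vectors is a common way to exploit symmetry, see for example \cite{BGP}.

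Section 2 provides the tools, and Section 3 proves the classification.

\section{Basic results}

The nodes in $I:=\{1,\dots,n-1\}$ are \emph{internal}. A path visits
$p-1\ge3$ of them and skips at least one. For $X,Y\subseteq V$ let
$X^\circ:=X\cap I$, let $(X:Y)$ be the set of arcs of $A$ from $X$ to $Y$,
and let $A(X):=(X:X)$. We write $x(H):=\sum_{a\in H}x_a$,
$y_v:=x(\{v\}:V)$, and $y(X):=\sum_{v\in X}y_v$. The \emph{reversal} of a
path visits the same internal nodes in the opposite order. Reversal is an
automorphism of $\Path$.

Fix a valid inequality and let $F$ be its face. The paths in $F$ are
\emph{tight}. A cost vector $c$ is \emph{level} if all tight paths have the
same cost, which we always denote by $\gamma$. It is \emph{neutral} if all
paths have the same cost. Two vectors are \emph{equivalent} if their
difference is neutral. Thus we obtain an equivalent vector by adding a
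constant to all arcs, or by a \emph{shift} at a node $v$, which adds a
number to the arcs leaving $v$ and subtracts it from the arcs entering $v$.

\begin{Lemma}\label{criterion}
A nonempty proper face $F$ is a facet if every level vector is equivalent
to a multiple of one fixed vector.
\end{Lemma}

\begin{proof}
The codimension of $F$ in $\Path$ is the dimension of the space of level
vectors modulo the neutral ones.
\end{proof}

To show that $F$ is not a facet, we exhibit a larger proper face or use the
next lemma.

\begin{Lemma}\label{two}
The faces $\{x_a=0\}$, $a\in A$, and $\{y_v=1\}$, $v\in I$, are proper and
pairwise distinct. Hence no facet lies in two of them.
\end{Lemma}

\begin{proof}
A path can visit a given internal node while using a given arc, or while
skipping another given internal node. So it remains to distinguish two arcs
$a,b$. If one of them, say $b$, has an internal end not on $a$, take a path
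through $a$ that skips this end. Otherwise $\{a,b\}$ is $\{(i,j),(j,i)\}$
or $\{(0,i),(i,n)\}$, and no path contains both.
\end{proof}

Call two internal nodes $k\ne l$ \emph{interchangeable} if exchanging them
maps tight paths to tight paths. For such nodes and a level vector $c$ put
\[
f(i):=c_{ik}-c_{il}\quad(i\neq k,l,n),\qquad
g(j):=c_{lj}-c_{kj}\quad(j\neq k,l,0).
\]
Comparing a tight path with its image under the exchange gives
\begin{align}
f(i)&=g(j) &&\text{if a tight path contains $(i,k,j)$ and skips $l$,}
\label{single}\\
f(i)&=-g(j)&&\text{if a tight path contains $(i,k,l,j)$ and
$c_{kl}=c_{lk}$.}\label{double}
\end{align}
We call interchangeable nodes $k,l$ \emph{twins} if $f=g=0$ for every level
vector with $c_{kl}=c_{lk}$.

\begin{Lemma}\label{twins}
\emph{(i)} Let $V$ be partitioned into classes, each a single node or a set
of pairwise twins. Then every level vector is equivalent to a
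\emph{uniform} one, in which $c_{ij}$ depends only on the classes of $i$
and $j$.

\emph{(ii)} Let the set of tight paths be closed under reversal.
Interchangeable nodes $k,l$ are twins if there is a node
$z\in I\setminus\{k,l\}$ such that
\begin{itemize}
\item[\emph{(a)}] some tight path begins with $(0,k,l,z)$, and some tight
path skipping $l$ begins with $(0,k,z)$;
\item[\emph{(b)}] for each $j\in I\setminus\{k,l,z\}$, some tight path
skipping $l$ begins with $(0,k,j)$ or with $(0,j,k,z)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Fix a node $l$ in each class, and shift at every other node $k$ of the
class so that $c_{kl}=c_{lk}$. Then $c$ is invariant under the
transpositions $(k\;l)$, and these generate all permutations of the class.

(ii) Apply (\ref{single}) and (\ref{double}) to the given paths and their
reversals. From (a) we get $f(0)=g(z)=0$ and $f(z)=g(n)=0$. Then either
alternative in (b) gives $f(j)=g(j)=0$.
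\end{proof}

A uniform vector stays uniform if we add a constant or make the same shift
at all nodes of a class. Given a class $K\subseteq I$, we can therefore
also achieve
\[
c=0\quad\text{on }(\{0\}:K)\cup(K:V).
\]
Indeed, the constant takes care of $A(K)$, and one shift for each other
class does the rest. We then say that $c$ is \emph{normalized at $K$}.

\section{Facets and valid inequalities}

\subsection{Trivial inequalities}

\begin{Theorem}[cf.\ Theorems 3.1 and 3.2 of Stephan \cite{St}]
\label{trivial}
The inequalities $y_v\le1$, $v\in I$, and $x_{uv}\ge0$, $(u,v)\in A$,
define facets of $\Path$.
\end{Theorem}

\begin{proof}
For $y_v\le1$, Lemma \ref{twins}(ii) with $z=v$ shows that the nodes
$k\in K:=I\setminus\{v\}$ are twins. Normalize a level vector $c$ at $K$.
The paths with $v$ as first, second, and last internal node cost
$c_{0v}+c_{vk}$, $c_{vk}$, and $c_{vn}$. Hence $cx=\gamma y_v$, and Lemma
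\ref{criterion} applies.

For $x_{uv}\ge0$ we may assume $v\in I$, by reversal. A path is tight if it
skips $v$ or enters $v$ from a node other than $u$. Let
$k,l\in K:=I\setminus\{u,v\}$ and $c_{kl}=c_{lk}$. For
$j\in I\setminus\{k,l\}$ and $i\in I\setminus\{k,l,v\}$, apply
(\ref{single}) and (\ref{double}) to tight paths containing
\[
(0,k,l,j),\qquad (0,k,v),\qquad (0,i,k,v),\qquad (i,k,l,n).
\]
This gives $g=0$, and $f=0$ except possibly at $v$. A path beginning with
$(0,v,k)$ if $u\ne0$, or with $(0,i,v,k)$ if $u=0$, gives $f(v)=0$. So $K$
consists of twins, and we normalize at $K$.

Paths with internal nodes in $K\cup\{v\}$ and with $v$ second or last among
them show $c_{vk}=c_{vn}=\gamma$. If $u=0$, a path skipping $v$ shows
$\gamma=0$. If $u\neq0$, putting $v$ first shows $c_{0v}=0$, and likewise
$c_{uk}=c_{un}=\gamma$ and $c_{0u}=0$. A path beginning with $(0,u,k,v)$
then costs $2\gamma$, so $\gamma=0$, and one beginning with $(0,v,u)$ shows
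$c_{vu}=0$. In both cases $cx=c_{uv}x_{uv}$.
\end{proof}

\subsection{Min-cut inequalities}

In this subsection $0,n\in S\subset V$ and $T:=V\setminus S$. On a path,
$x(S:T)$ counts the \emph{blocks}, that is, the maximal runs of nodes of
$T$. Reversal preserves this number. Note that $|S|\le p$ implies
$|T|\ge2$.

\begin{Theorem}[cf.\ Theorem 3.3 of Stephan \cite{St}]
The min-cut inequality $x(S:T)\ge1$ is valid for $\Path$ exactly when
$|S|\le p$. It defines a facet exactly when $3\le|S|\le p$.
\end{Theorem}

\begin{proof}
\emph{Necessity.} There is a path inside $S$ exactly when $|S|>p$. If
$|S|=2$, every path is tight.

\emph{Sufficiency.} Let $m:=|\So|$, so $1\le m\le p-2$. The letters $s,s'$
denote nodes of $\So$, and $t,t'$ nodes of $T$. A path beginning with
$(0,t,s,t')$ is not tight. We check Lemma \ref{twins}(ii) for the classes
$\So$ and $T$.
\begin{itemize}
\item For $k,l\in\So$ take $z\in T$ and the beginnings $(0,k,j)$.
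\item For $k,l\in T$ and $|T|\ge3$ take $z\in T$ and the beginnings
$(0,j,k,z)$.
\item For $T=\{k,l\}$ take $z\in\So$ and the beginnings $(0,k,j)$.
\end{itemize}
Each beginning in (a) and (b) extends to a tight path if we append
available nodes of $T$ first and nodes of $\So$ afterwards.

Normalize a level vector $c$ at $T$. Put $\alpha:=c_{0s}$,
$\beta:=c_{ts}+c_{sn}$, and $\mu:=c_{ss'}$, with $\mu:=0$ if $m=1$.
Whenever $a+b\in\{m-1,m\}$, there is a tight path $P_{a,b}$ with $a$
internal nodes before its block and $b$ after it. Comparing $P_{m,0}$ with
$P_{0,m}$ gives $\alpha=\beta$. If $m=1$, then $P_{0,0}$ gives $\alpha=0$.
If $m\ge2$, comparing $P_{m-1,0}$ with $P_{m,0}$ and $P_{m-1,1}$ gives
$\mu=\beta=0$. So $cx$ is a multiple of $x(T:\So)-x(\So:\{n\})$.
\end{proof}

\begin{Theorem}[cf.\ Theorem 3.4 of Stephan \cite{St}]\label{onesided}
Let $v\in T$. The one-sided min-cut inequality $x(S:T)\ge y_v$ is valid for
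$\Path$. It defines a facet exactly when either $|S|\ge p+1$ and
$|T|\ge2$, or $S=\{0,n\}$.
\end{Theorem}

The alternative $S=\{0,n\}$ is missing from the statement in \cite{St}. In
that case the inequality reads $y_v\le1$ and defines a facet by Theorem
\ref{trivial}.

\begin{proof}
A path through $v$ has a block, which proves validity. Let $|S|\ge3$ and
$K:=T\setminus\{v\}$.

\emph{Necessity.} If $K=\emptyset$, every path is tight. If $|S|\le p$,
every path has a block, so $F\subseteq\{y_v=1\}$. A path beginning with
$(0,v,s,k)$, where $s\in\So$ and $k\in K$, shows that the inclusion is
strict.

\emph{Sufficiency.} A path that meets $K$ and skips $v$ is not tight. Lemma
\ref{twins}(ii) applies with $z=v$, using the beginnings $(0,k,j,v)$ for
the class $\So$ and $(0,j,k,v)$ for the class $K$. Here and below, paths
are completed with nodes of $\So$, which is possible as $|\So|\ge p-1$.

Normalize a level vector $c$ at $\So$, and let $s\in\So$ and $k,k'\in K$. A
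path inside $S$ gives $\gamma=0$. Placing the block $(v)$ in the middle,
first, and last gives $c_{vs}=c_{0v}=c_{vn}=0$. In the same way the block
$(k,v)$ gives $c_{kv}=c_{0k}=0$, the block $(k,k',v)$ gives $c_{kk'}=0$,
and the block $(v,k)$ gives $c_{ks}=c_{kn}=-c_{vk}$. So $cx$ is a multiple
of $x(K:S)-x(\{v\}:K)$.
\end{proof}

\subsection{Generalized max-cut inequalities}

Let $\langle R,S,T\rangle$ be a partition of $V$ with $R\subseteq I$, where
empty parts are allowed. We call $S$ and $T$ the \emph{sides} and put
\[
w:=p-|R|,\qquad
\varepsilon:=|S\cap\{0\}|-|S\cap\{n\}|,\qquad
q:=\lfloor (w+\varepsilon)/2\rfloor .
\]

\begin{Theorem}[cf.\ Theorems 3.5--3.8 of Stephan \cite{St}]\label{main}
The generalized max-cut inequality
\begin{equation}\label{maxcut}
x(S:T)+y(R)\le\lfloor(p+|R|+\varepsilon)/2\rfloor=q+|R|
\end{equation}
is valid for $\Path$. It defines a facet exactly when $w+\varepsilon$ is
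odd, $|S\setminus\{n\}|>q$, $|T\setminus\{0\}|>q$, and
\begin{itemize}
\item[\emph{(i)}] $w=3$, $|R|\ge2$, and the side containing $0$ and $n$ has
three nodes, or
\item[\emph{(ii)}] $w\ge4$.
\end{itemize}
\end{Theorem}

For $\varepsilon=0$ the nodes $0$ and $n$ lie on the same side, $w$ is odd,
and (ii) means $p\ge|R|+5$. This gives Theorems 3.5 and 3.6 of \cite{St}.
For $\varepsilon=\pm1$, $w$ is even and the size conditions read
$|S|,|T|>w/2$. This gives Theorems 3.7 and 3.8. From Section 2 the proof
uses only Lemmas \ref{criterion} and \ref{two} and equation (\ref{single}).

\begin{proof}
Attach a loop to each $r\in R$, and let a path contain this loop if it
skips $r$. The new coordinates $x_{rr}=1-y_r$ change the polytope only by
an affine isomorphism. Let $B$ consist of these loops and the arcs in
\[
(S:S\cup R)\cup(R\cup T:T).
\]
The elements of $B$ are \emph{bad}, and all other arcs are \emph{good}.
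Count the $p+1$ nodes of a path, those in $S$ by their leaving arcs and
those in $T$ by their entering arcs:
\[
p+1=x(S:V)+x(V:T)+y(R)+|S\cap\{n\}|+|T\cap\{0\}|.
\]
Rearranging yields
\begin{equation}\label{count}
x(B)=p+|R|+\varepsilon-2\bigl(x(S:T)+y(R)\bigr).
\end{equation}
So (\ref{maxcut}) says $x(B)\ge0$ if $w+\varepsilon$ is even, and
$x(B)\ge1$ if $w+\varepsilon$ is odd. It is valid because on each path
$x(B)$ is a nonnegative integer with the parity of $w+\varepsilon$.

We have $|B|\ge2$, since $|R|\ge2$ or two internal nodes lie on the same
side. By Lemma \ref{two}, $x(B)\ge0$ does not define a facet. From now on
let $w+\varepsilon$ be odd, so that \emph{a path is tight if and only if it
has exactly one bad element}.

The \emph{skeleton} of a path is its sequence of nodes outside $R$. Two
consecutive nodes of the skeleton form a \emph{gap}, which may be filled
with nodes of $R$. According to the sides of its ends, a gap is an
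$ST$-gap, a $TS$-gap, or a \emph{repeat} ($SS$ or $TT$). A $TS$-gap
contains no bad arc and a repeat contains one, whether filled or not. An
$ST$-gap contains none if it is empty and two otherwise. Hence a path is
tight if and only if its $ST$-gaps are empty and it is of one of two kinds:
\begin{enumerate}
\item it visits all of $R$, and its skeleton has $w+1$ nodes and exactly
one repeat;
\item it skips one node of $R$, and its skeleton has $w+2$ nodes and
alternates between the sides.
\end{enumerate}
Reversing all arcs and exchanging the names $0\leftrightarrow n$ and
$S\leftrightarrow T$ preserves $B$, $\varepsilon$, and the assertion. We
refer to this as \emph{symmetry}. If $w=3$, then $\varepsilon=0$, and we
assume by symmetry that $0,n\in S$. Below, $s,s'\in\So$, $t,t'\in\To$, and
$r,r'\in R$.

\medskip
\emph{Necessity.} Let $F$ be a facet, and suppose that
$|S\setminus\{n\}|\le q$. The left side of (\ref{maxcut}) equals
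$y(S\setminus\{n\})+y(R)-x(S:S\cup R)$. So $|S\setminus\{n\}|=q$, and every
tight path visits all of $U:=\So\cup R$ and avoids $(S:S\cup R)$. Now
\[
2|U|=p+|R|-1-|S\cap\{0,n\}|>0 .
\]
By Lemma \ref{two}, $U$ is a single node $v$, and neither $(0,v)$ nor
$(v,n)$ lies in $(S:S\cup R)$. Thus $0\notin S$. The displayed equation
then forces $R=\emptyset$ and $n\in S$, so $(v,n)\in A(S)$, a
contradiction. By symmetry, both size conditions hold. It remains to
consider $w\le3$.

Let $w\le1$, so $|R|\ge p-1$. If $R=I$, the left side of (\ref{maxcut}) is
constant. Otherwise take $v\in I\setminus R$. At least three bad arcs join
$v$ and $R$. A tight path through one of them would visit all of
$R\cup\{v\}$, which is too many nodes. This contradicts Lemma \ref{two}.

Let $w=2$. The size conditions provide nodes $s$ and $t$. A tight path
through the arc $(t,s)$ would have the alternating skeleton $(0,t,s,n)$
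with all gaps empty, although $p\ge4$. So $F\subseteq\{x_{ts}=0\}$. A path
containing $(s,r,t)$ shows that the inclusion is strict, a contradiction.

Let $w=3$, so $\So\neq\emptyset$, $|T|\ge2$, and $R\ne\emptyset$. A tight
path through an arc $(s,s')$ would have the skeleton $(0,s,s',n)$, which
has three repeats. So Lemma \ref{two} gives $S=\{0,s,n\}$. Suppose that
$R=\{r\}$. Then paths have three internal nodes, and therefore
\[
x_{rs}\le x_{0r}+x_{sn}
\]
is valid. The only tight paths on which the right side is positive are
those of the forms $(0,r,s,t,n)$ and $(0,t,r,s,n)$. Hence equality holds on
$F$. It also holds for the non-tight path $(0,s,r,t,n)$, but not for
$(0,r,t,t',n)$. So $F$ lies in a larger proper face. This contradiction
proves (i).

\medskip
\emph{Sufficiency.} A \emph{frame} is a sequence of $w$ distinct nodes from
$0$ to $n$ that alternates between the sides. It needs $q$ nodes of
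$S\setminus\{n\}$ and $q$ nodes of $T\setminus\{0\}$. The size conditions
thus say that frames exist and leave an internal node of each side unused.
Inserting one unused node of $S\cup T$ into any gap of a frame gives a
skeleton of the first kind. Inserting one from each side into the same gap,
in the proper order, gives a skeleton of the second kind. All these
skeletons have a $TS$-gap, since $w\ge3$.

In case (ii) we have $|\So|,|\To|\ge2$, and in case (i) we have
$S=\{0,s,n\}$ and $|\To|\ge2$. In both cases,
\begin{equation}\label{ends}
\begin{array}{l}
\text{each node of $S\setminus\{n\}$ is the tail of an arc of $A(S)$,}\\
\text{each node of $T\setminus\{0\}$ is the head of an arc of $A(T)$.}
\end{array}
\end{equation}
The face $F$ is proper: take a path containing $(s,r,t)$ or, if
$R=\emptyset$, a path whose first three nodes lie on one side. Let $c$ be
a level vector. We shall make $c$ vanish on all good arcs.

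\smallskip
\emph{Step 1: good arcs with an end in $\So\cup\To$.} Let $k,l\in\To$ be
distinct. We claim that for each arc $(i,j)\in(S:S\cup R)$ some tight path
contains $(i,k,j)$ and skips $l$.

For $j\in S$, choose a frame without $l$ that contains one of the pairs
$(i,k)$, $(k,j)$ and omits the third node. Use the first pair if $i=0$ and
the second if $j=n$. If $i$ and $j$ are both internal, then $w\ge4$, so
frames have two consecutive internal nodes and one of the pairs fits. Now
insert the third node to form $(i,k,j)$, and put $R$ into the repeat. For
$j\in R$, take the skeleton just built for some arc $(i,j')\in A(S)$, which
exists by (\ref{ends}), and put $R$ directly after $k$, beginning with $j$.
This proves the claim.

By (\ref{single}), $f(i)=g(j)$ for all $(i,j)\in(S:S\cup R)$. Regard these
pairs as the edges of a bipartite graph between the tails
$S\setminus\{n\}$ and the heads $(S\setminus\{0\})\cup R$. It is a complete
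bipartite graph minus a matching. It has at least two vertices in each part
and at least $2(q+1)-\varepsilon+|R|=p+1\ge5$ in total, so it is connected.
Hence $f$ and $g$ take one common value on it, and a shift at $k$ makes
this value zero.

Do this for a fixed $l$ and all other $k\in\To$. Then the cost of a good
arc does not change when an end in $\To$ is replaced by another node of
$\To$. Shifts at nodes of $\So$ preserve this property, and by symmetry
they achieve the same for $\So$. (In case (i), $\So$ is a single node.)

Now $c$ is constant on $(\So:\To)$ and on $(\To:\So)$. Adding a constant
and making a common shift at $\So$ turns both values into zero. Shifts at
$0$ and $n$ clear the good arcs between these nodes and $\So\cup\To$. A
shift at $r\in R$ clears $(\To:\{r\})$. Finally, we clear $(\{r\}:\So)$ by
adding one number to all arcs leaving $r$, including its loop. This change
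is neutral, because every path contains exactly one of these arcs. So $c$
vanishes on all good arcs with an end in $\So\cup\To$.

\smallskip
\emph{Step 2: the other good arcs.} These are the arcs $(r,r')$, the arcs
$(r,n)$ if $n\in S$, and the arcs $(0,r)$ if $0\in T$. Let
$r_1,\dots,r_m$ be any ordering of $R$.

In case (ii), a frame ends with $(s,t',n)$ or $(t,s,n)$, so some skeleton
of the first kind ends with $(t,s,t',n)$. Put $r_1,\dots,r_m$ into its last
gap. If $m\ge2$, moving $r_1$ into the gap $(t,s)$ shows $c_{r_1r_2}=0$. If
$n\in S$, moving all of $R$ there shows $c_{r_mn}=0$. By symmetry,
$c_{0r}=0$ if $0\in T$.

In case (i), the tight paths
\[
(0,t,r_1,r_2,\dots,r_m,t',n)\quad\text{and}\quad
(0,t,r_2,\dots,r_m,t',r_1,n)
\]
show $c_{r_1r_2}=c_{r_1n}$. In the tight path
$(0,t,s,t',r_1,\dots,r_{m-1},n)$ the successor of $r_1$ is $r_2$ or $n$.
Moving $r_1$ into the gap $(t,s)$ therefore shows that this common value is
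zero.

\smallskip
\emph{Step 3: bad elements.} Each of them lies on a tight path. For an arc
of $A(S)\cup A(T)$, take a frame that contains just one of its ends. Insert
the other end so that the arc becomes the repeat, and put $R$ into a
$TS$-gap. Putting $R$ into the repeat instead, in a suitable order, covers
every arc of $(S:R)\cup(R:T)$, by (\ref{ends}). For the loop at $r$, put
$R\setminus\{r\}$ into a $TS$-gap of a skeleton of the second kind.

A tight path has only one bad element, and its good arcs cost nothing. So
every bad element costs $\gamma$, that is, $cx=\gamma\,x(B)$. By Lemma
\ref{criterion}, $F$ is a facet.
\end{proof}

\end{document}
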